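# Error Prediction and Model Selection via Unbalanced Expander Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained proof of de Castro's oracle inequalities for the lasso and the Dantzig selector, when the design matrix comes from an $(s,\varepsilon)$-unbalanced expander with $\varepsilon\le 1/8$. Expansion is used in a single estimate, which bounds the *overlap* between the images of two nonnegative vectors. The proof needs no restricted isometry property, no ordering of the coordinates, and no decomposition of the tail into blocks.

The inequalities were stated under expansion of order $s$, but the result quoted in their proof requires order $2s$. We prove them as stated for every $s\ge2$, with a better bound for the lasso. Counterexamples show that $s=1$ has to be excluded.

## 1 Introduction

This article concerns the linear model
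$$y=X\beta^\star+z ,$$
with an arbitrary target $\beta^\star\in\mathbb R^p$ and $n\ge 2$ observations. Each $z_j$ has law $\mathcal N(0,\sigma^2)$, and no independence is assumed. De Castro [dC10] obtained oracle inequalities in this model for designs built from expander graphs. Our aim is to derive them directly from the definition of an expander.

### 1.1 The Expander Design

Consider a simple bipartite graph with left vertices $1,\dots,p$, each of degree $d\geq1$, and right vertices $1,\dots,n$. Write $i\sim j$ when the left vertex $i$ is joined to the right vertex $j$, and $N(I)$ for the neighborhood of a set $I$ of left vertices.

**Definition 1 (Unbalanced Expander)** — *The graph is an $(s,\varepsilon)$-unbalanced expander if $|N(I)|\ge(1-\varepsilon)d|I|$ whenever $|I|\le s$.*

The design $X\in\mathbb R^{n\times p}$ is the renormalized adjacency matrix: $X_{ji}=1/d$ if $i\sim j$, and $X_{ji}=0$ otherwise. Its columns sum to one, so that
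$$\sum_j (X\gamma)_j=\sum_i\gamma_i\qquad\text{for all }\gamma\in\mathbb R^p. \tag{1}$$
We write $\gamma_S$ for the vector obtained from $\gamma$ by setting the coordinates outside $S$ to zero.

### 1.2 The Oracle Inequalities

Let $S$ index the $s$ largest coordinates of $\beta^\star$ in magnitude, and put
$$\Lambda=2\sigma\sqrt{\log n},\qquad \eta_n=\frac1{\sqrt{2\pi}\,n\sqrt{\log n}} .$$
Theorems 3 and 4 of [dC10] assert that, for an $(s,\varepsilon)$-unbalanced expander with $\varepsilon\le1/8$, the inequalities (2) and (3) below hold with probability at least $1-\eta_n$.

#### The Lasso

For $\lambda\ge6\Lambda$, a minimizer $\beta^l$ of $\|y-X\beta\|_2^2+\lambda\|\beta\|_1$ satisfies
$$\|X\beta^\star-X\beta^l\|_2^2+(\lambda-6\Lambda)\|\beta^l_{S^c}-\beta^\star_{S^c}\|_1\le4\lambda\big(2\lambda n+\|\beta^\star_{S^c}\|_1\big). \tag{2}$$

#### The Dantzig Selector

For $\lambda\ge\Lambda$, a minimizer $\beta^d$ of $\|\beta\|_1$ subject to $\|X^T(y-X\beta)\|_\infty\le\lambda$ satisfies
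$$\|X\beta^\star-X\beta^d\|_2^2\le4(\lambda+\Lambda)\big(16(\lambda+\Lambda)n+3\|\beta^\star_{S^c}\|_1\big). \tag{3}$$

#### Earlier Proofs

The difficulty lies in an uncertainty principle, which [dC10] quotes from Berinde *et al.* [BGI⁺08, Lemma 16 and Theorem 17]. The simplest earlier proof of it known to us is that of Foucart and Rauhut [FR13, Theorem 13.11]. It sorts the coordinates and combines three estimates:

- a summation by parts, for the collisions among the $s$ largest coordinates;
- a count of the collisions between two disjoint sets;
- a decomposition of the tail into blocks, each compared with the average of the preceding one.

These proofs assume a $(2s,\varepsilon)$-unbalanced expander, so the argument of [dC10] gives (2) and (3) only under that stronger hypothesis. The published version [dC14], which normalizes $X$ differently, assumes order $2s$ and $\varepsilon\le1/12$.

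We replace the three estimates by one, Lemma 1. Under expansion of order $2s$, it gives the classical uncertainty principle in two lines. It also gives the inequality needed in [dC10] under expansion of order $s$ alone.

Several ideas are borrowed. For sparse vectors, Lemma 1 comes down to the collision bound [BGI⁺08, Lemma 9]. Reducing to sparse vectors by concentrating the small coordinates is in the spirit of Cai and Zhang [CZ14, Lemma 1.1], and we do it by the pairwise transfers familiar from pipage rounding [AS04]. Khajehnejad *et al.* [KDXH09] exploited (1) for nonnegative signals. The passage from the uncertainty principle to the estimators follows [dC10], with a more direct treatment of the noise. No result of these papers is assumed.

### 1.3 Organization of the paper

Section 2 contains the overlap estimate and the uncertainty principle, and Section 3 controls the noise. Sections 4 and 5 prove (2) and (3) for $s\ge2$. Section 6, which is not needed for these proofs, discusses $s=1$.

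## 2 Uncertainty Principle

Inequalities between vectors, the minimum $u\wedge v$, and the positive and negative parts $u^\pm\ge0$ are understood coordinatewise.

**Lemma 1 (Overlap)** — *Let $X$ come from an $(s,\varepsilon)$-unbalanced expander, let $\tau>0$, and let $a,b\in\mathbb R^p$ be nonnegative with disjoint supports. Suppose that $a$ has at most $s/2$ nonzero coordinates, each at least $\tau$, and that $\|b\|_1\le s\tau/2$. Then*
$$\|Xa\wedge Xb\|_1\le\varepsilon\,\|a+b\|_1 .$$

*Proof* — Let $J$ be the neighborhood of the support of $a$. For $x\ge0$, set
$$L(x)=\sum_{j\in J}\Big(\sum_{i\sim j}x_i-\max_{i\sim j}x_i\Big).$$
Start from $x=a+b$. Each maximum removes a term of only one of $a$ and $b$, and $Xa$ vanishes off $J$. Hence $d\,\|Xa\wedge Xb\|_1\le L(x)$.

As long as two coordinates of $x$ lie in $(0,\tau)$, transfer mass between them, towards one having at least as many neighbors in $J$ as the other, until one of them reaches $0$ or $\tau$. The maxima do not change, since every $j\in J$ sees a coordinate of $a$ of size at least $\tau$. So $L(x)$ does not decrease, and $\|x\|_1$ is preserved.

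At the end, at most one coordinate lies in $(0,\tau)$. The mass of $b$ then occupies fewer than $s/2+1$ coordinates, so $x$ has at most $s$ nonzero coordinates. Expansion applies to its level sets and gives (an empty maximum being $0$)
$$\sum_{j=1}^n\max_{i\sim j}x_i=\int_0^\infty\big|N(\{i:x_i>t\})\big|\,\mathrm dt\ \ge\ (1-\varepsilon)d\,\|x\|_1 .$$
Extending the sum that defines $L$ to all $j$, we get $L(x)\le d\|x\|_1-(1-\varepsilon)d\|x\|_1=\varepsilon d\,\|a+b\|_1$. □

**Lemma 2 (Uncertainty Principle)** — *Let $X$ come from an $(s,\varepsilon)$-unbalanced expander with $s\ge2$ and $\varepsilon\le1/8$. For every $\gamma\in\mathbb R^p$ and every $S$ with $|S|\le s$,*
$$\|\gamma_S\|_1\le2\|X\gamma\|_1+\tfrac12\|\gamma_{S^c}\|_1 . \tag{4}$$

*Proof* — Write $r_\pm=\|(X\gamma)^\pm\|_1$ and $r=\|X\gamma\|_1$. We may assume that $\gamma\ne0$, and rescale so that $\|\gamma\|_1+r=2$. By (1),
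$$\|\gamma^-\|_1+r_+=\|\gamma^+\|_1+r_-=1 .$$
Put $\tau=2/s$. Call a set of at most $s/2$ indices a *cell* if $\gamma$ is positive throughout it or negative throughout it. We claim that a disjoint union $T$ of $k$ cells satisfies
$$8\|\gamma_T\|_1\le7r+k+\sum_{i\in T}\max(|\gamma_i|,\tau). \tag{5}$$

It suffices to prove this for $k\ge1$ positive cells, with $r_+$ in place of $r$: the general case follows by adding the same bound for $-\gamma$. For each cell $I$, let $a^I$ equal $\max(\gamma_i,\tau)$ on $I$ and $0$ elsewhere. The vector $X\gamma_T$ is bounded above both by $\sum_I Xa^I$ and by $(X\gamma)^++X\gamma^-$. Therefore
$$X\gamma_T\le(X\gamma)^++\sum_I\big(Xa^I\wedge X\gamma^-\big). \tag{6}$$
Sum the coordinates and apply Lemma 1 with $b=\gamma^-$. This gives $8\|\gamma_T\|_1\le8r_++k(1-r_+)+\sum_I\|a^I\|_1$, which proves the claim.

The set $H=\{i:|\gamma_i|>\tau\}$ splits into at most two cells, because $\|\gamma^\pm\|_1\le1$. So (5) gives $\|\gamma_H\|_1\le r+2/7$.

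The set $S$, with the zeros of $\gamma$ removed, splits into at most three cells. If only one sign occurs, this follows from $s\le3\lfloor s/2\rfloor$. Otherwise the rarer sign needs one cell, and the other needs at most two since $s-1\le2\lfloor s/2\rfloor$. So (5) gives
$$8\|\gamma_S\|_1\le7r+3+s\tau+\|\gamma_H\|_1\le8r+5+\tfrac27\le 8r+\tfrac{16}3 .$$
Thus $3\|\gamma_S\|_1\le3r+2=4r+\|\gamma\|_1$, which is (4). □

**Remark** — For a $(2s,\varepsilon)$-unbalanced expander, no counting of cells is needed. Use (6) and Lemma 1 with the single set $I=\{i\in S:\gamma_i>0\}$ and $\tau\downarrow\|\gamma^-\|_1/s$, to get $\|\gamma_I\|_1\le r_++\varepsilon(\|\gamma_I\|_1+2\|\gamma^-\|_1)$. Adding the same bound for $-\gamma$ yields
$$(1-\varepsilon)\|\gamma_S\|_1\le\|X\gamma\|_1+2\varepsilon\|\gamma\|_1 .$$
This is the inequality of [BGI⁺08, FR13], with $1-\varepsilon$ in place of $1-2\varepsilon$.

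## 3 Bound on the Noise

**Lemma 3 (Size of the Noise)** — *The event $\{\|z\|_\infty\le\Lambda\}$ has probability at least $1-\eta_n$.*

*Proof* — Let $\delta=2\sqrt{\log n}$. A union bound gives
$$\mathbb P(\|z\|_\infty>\Lambda)\le2n\int_\delta^\infty\frac t\delta\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,\mathrm dt=\frac{2n\,e^{-\delta^2/2}}{\delta\sqrt{2\pi}}=\eta_n .\qquad\square$$

## 4 Oracle Inequality for the Lasso

**Theorem 1** — *Let $X$ come from an $(s,\varepsilon)$-unbalanced expander with $s\ge2$ and $\varepsilon\le1/8$. Let $\beta^\star\in\mathbb R^p$, $|S|\le s$ and $\lambda>0$. With probability at least $1-\eta_n$, every lasso solution satisfies*
$$\|X\beta^\star-X\beta^l\|_2^2+\lambda\|\beta^l_{S^c}-\beta^\star_{S^c}\|_1\le4(\lambda+\Lambda)^2n+4\lambda\|\beta^\star_{S^c}\|_1 .$$
*In particular, (2) holds for $\lambda\ge6\Lambda$.*

*Proof* — For any $\beta$ and $\gamma=\beta-\beta^\star$, the triangle inequality and (4) give
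$$\begin{aligned}\|\beta^\star\|_1-\|\beta\|_1&\le\|\gamma_S\|_1-\|\gamma_{S^c}\|_1+2\|\beta^\star_{S^c}\|_1\\&\le2\|X\gamma\|_1-\tfrac12\|\gamma_{S^c}\|_1+2\|\beta^\star_{S^c}\|_1 .\end{aligned} \tag{7}$$
Take $\beta=\beta^l$, and compare the values of the lasso criterion at $\beta^l$ and at $\beta^\star$. On the event of Lemma 3,
$$\begin{aligned}\|X\gamma\|_2^2&\le2\langle z,X\gamma\rangle+\lambda\big(\|\beta^\star\|_1-\|\beta^l\|_1\big)\\&\le2(\lambda+\Lambda)\|X\gamma\|_1-\tfrac\lambda2\|\gamma_{S^c}\|_1+2\lambda\|\beta^\star_{S^c}\|_1 .\end{aligned}$$
The first assertion follows by taking $c=2(\lambda+\Lambda)$ in the elementary inequality
$$c\,\|X\gamma\|_1\le\tfrac12\|X\gamma\|_2^2+\tfrac12c^2n . \tag{8}$$
For $\lambda\ge6\Lambda$ we have $4(\lambda+\Lambda)^2\le\frac{49}9\lambda^2\le8\lambda^2$, and (2) follows. □

## 5 Oracle Inequality for the Dantzig Selector

**Theorem 2** — *Let $X$, $\beta^\star$ and $S$ be as in Theorem 1, and let $\lambda\ge\Lambda$. With probability at least $1-\eta_n$, every Dantzig selector satisfies (3).*

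*Proof* — Work on the event of Lemma 3, and put $\gamma=\beta^d-\beta^\star$ and $\mu=\lambda+\Lambda$. Each coordinate of $X^Tz$ is an average of coordinates of $z$, so $\|X^Tz\|_\infty\le\Lambda$. Hence $\beta^\star$ is feasible, and $\|X^TX\gamma\|_\infty\le\mu$.

By feasibility, the left side of (7) is nonnegative for $\beta=\beta^d$. Thus $\|\gamma_{S^c}\|_1\le4\|X\gamma\|_1+4\|\beta^\star_{S^c}\|_1$. Using (4) once more,
$$\|X\gamma\|_2^2\le\mu\|\gamma\|_1\le\mu\big(2\|X\gamma\|_1+\tfrac32\|\gamma_{S^c}\|_1\big)\le8\mu\|X\gamma\|_1+6\mu\|\beta^\star_{S^c}\|_1 .$$
Now (8) with $c=8\mu$ gives $\|X\gamma\|_2^2\le64\mu^2n+12\mu\|\beta^\star_{S^c}\|_1$, which is (3). □

If $\beta^\star$ is supported on $S$, the same proof gives the selection bound $\|\beta^d_{S^c}\|_1\le4\sqrt n\,\|X\gamma\|_2\le32\mu n$ of [dC10, Proposition 5].

## 6 The Case $s=1$

Every left-regular graph is a $(1,\varepsilon)$-unbalanced expander, so for $s=1$ the expansion hypothesis says nothing.

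**Proposition 1** — *Let $s=1$. Then (2) holds with probability at least $1-\eta_n$ when $\lambda=6\Lambda$. The corresponding assertions for (2) with $\lambda>6\Lambda$, and for (3), are false in general.*

*Proof* — *The lasso with $\lambda=6\Lambda$.* Since $|S|=1$, identity (1) gives, for $\gamma=\beta-\beta^\star$,
$$\|\beta^\star\|_1-2\|\beta^\star_{S^c}\|_1\le\Big|\sum_i\beta_i^\star\Big|\le\|\beta\|_1+\|X\gamma\|_1 .$$
So the bound (7) holds without its term $-\frac12\|\gamma_{S^c}\|_1$. The proof of Theorem 1 then bounds the prediction error, which is all that (2) asks for when $\lambda=6\Lambda$.

*The lasso with $\lambda>6\Lambda$.* Let $X$ consist of two equal columns. The targets $(t,0)$ and $(0,t)$ produce the same $y$. If (2) holds for both at the same $z$, then
$$\|\beta^l\|_1\le\frac{16\lambda^2n}{\lambda-6\Lambda}\qquad\text{and}\qquad t\le\|\beta^l\|_1+\sqrt8\,\lambda n .$$
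This is impossible for large $t$. For one of the two targets, (2) therefore fails with probability at least $1/2>\eta_n$.

*The Dantzig selector.* Take $p=4$ and $n=3d-1$. Let the left vertices $1,2$ share $d-1$ neighbors, let $2,3,4$ share one further neighbor, and let all other neighbors be private. The matrix $\Gamma=d^2X^TX$ is invertible. Set
$$w=(3,-1,2,2),\qquad v=(1,-1,1,1),\qquad g=\frac{(2d^2+3d-5,\ 1-3d-2d^2,\ 4d-2,\ 4d-2)}{2d^2-d-1}.$$
Then $\Gamma w=(2d+1)(1,1,1,1)$ and $\Gamma g=v$.

Let $\lambda=1$ and $\beta^\star=(2d^2,0,3d,3d)$. By the first identity, minimizing $\sum_i\beta_i$ over the feasible set amounts to maximizing $\langle w,X^T(y-X\beta)\rangle$. The unique solution is given by $X^T(y-X\beta)=v$. Whenever its coordinates are positive, it is the Dantzig selector.

For $z=0$, this solution is $\beta^\star-d^2g$, which is positive for large $d$. The private neighbor of vertex $1$ alone contributes $d^2g_1^2>d^2$ to the left side of (3), whereas the right side is $\mathcal O(d)$. Both facts persist for small $z$. Hence, for a fixed large $d$, (3) fails with probability tending to $1$ as $\sigma\to0$. □
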